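\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pw}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\title{The Hermitian Jacobi process as a MIMO channel: optimal input, critical time and capacity up to a logarithmic error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Unitary Brownian motion; Hermitian Jacobi process; MIMO channels; Shannon capacity; Water-filling; Bernoulli--Laplace urn.}

\begin{document}

\begin{abstract}
We study the fading channel whose transfer matrix is the $m\times p$ corner of a Brownian motion on $U(d)$ at time $t>0$, when $m<p\le d$, the receiver knows the matrix and the transmitter knows only its law. We prove that the isotropic input is never optimal. The optimal input leaves $p-m$ modes unused up to a critical time, which does not depend on $p$, and uses all the modes afterwards. We then give an elementary parametric formula which differs from the Shannon capacity by at most $3\log(m+1)+4$, whatever the time, the power and the dimensions. The proof compares the minors of the unitary Brownian motion with the Bernoulli--Laplace urn. As a consequence, we obtain the limits of the optimal powers and of the rescaled critical time when the dimensions and the power grow proportionally.
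\end{abstract}

\maketitle

\tableofcontents

\section{Motivations}
A lossless optical fiber with $d$ modes acts on a signal by a unitary matrix. If $p$ modes are excited and $m$ are detected, the transfer matrix is an $m\times p$ corner of it. For a Haar unitary matrix this is the Jacobi MIMO channel of Dar, Feder and Shtaif \cite{DFS}. Demni, Hamdi and Souissi \cite{DHS} proposed to use instead the corner $X_t$ of a unitary Brownian motion, so that $J_t=X_tX_t^*$ is a Hermitian Jacobi process \cite{Dou}. One may think of $t$ as the length of the fiber. They identified the capacity under the total power $\Pw$ with
\begin{equation}\label{Iso}
\E\log\det\left(1+\frac{\Pw}{p}J_t\right),
\end{equation}
and expanded this quantity for $\Pw\le p$ by means of their moment formula.

Formula \eqref{Iso} spreads the power evenly over the inputs. Telatar's argument \cite{Tel} justifies this choice when the law of $X_t^*X_t$ is invariant under $U(p)$. That is the case if $p\le m$, but not if $p>m$: at $t=0$, the last $p-m$ inputs do not reach the receiver at all. This raises the following question. \emph{How long must the fiber be before these inputs are worth using, and what is then the capacity?}

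We answer it for all $m<p\le d$. Theorem \ref{teo1} shows that \eqref{Iso} is strictly smaller than the capacity at every finite time $t>0$, and that the extra inputs are switched on at a single critical time, independent of their number. Theorem \ref{teo2} gives the capacity up to $3\log(m+1)+4$, with no restriction on the time or on the power. When $m,p,d,\Pw$ grow proportionally, the critical time is equivalent to
\begin{equation}\label{tstar}
t_*:=\frac{1}{D_*}\log\frac{d+2mw+D_*}{d+2mw-D_*},\qquad w:=\frac{\Pw}{d+\Pw},\quad D_*:=\sqrt{d^2-4m(d-m)w^2}.
\end{equation}

Much is known in the Haar case $t=\infty$, where the isotropic input is optimal. Arbitrary input covariances are treated in \cite{LK}. A closed large-size formula is proved in \cite{ZXSD}, with an error smaller than ours, but at fixed signal-to-noise ratio and for proportional dimensions. At finite time, the large-size limit of the moments of \cite{DHS} is studied in \cite{DH}; these moments concern the isotropic input only. Conditions under which weak inputs should stay unused are familiar for Gaussian fading (\cite{JG}), but we know of no such result for the present model.

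On the technical side, the closest work is that of Bernard, Piroli and Scopa \cite{BPS} on the quantum exclusion process. They derive the evolution equation of the log-determinant of the square Jacobi process. For $m=p=d/2$ and a fixed counting parameter, they deduce from self-averaging that it matches the classical exclusion process in the large-size limit. Corollary \ref{Urn} below is a non-asymptotic form of this correspondence, valid for all ranks and uniformly in the time and in $d$ independent parameters. We borrow three further ideas: the eigenvector moment flow of Bourgade and Yau \cite{BY}, the use of Hamilton--Jacobi equations for regularized log-determinants as in \cite{DHK}, and capacity bounds obtained from expansions in minors and Jensen's inequality as in \cite{ZCL}.

Section 2 fixes the model and collects the stochastic equations we need. Section 3 contains the two theorems and their proofs. Section 4 deals with the large-size limit and with the size of the error term.

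\section{A review of the Hermitian Jacobi process and of its channel}
Throughout, logarithms are natural, $\Pw>0$, and
\begin{equation*}
1\le m<p\le d,\qquad n:=d-m,\quad r:=p-m,\quad q:=d-p,\quad s:=n-m.
\end{equation*}
Let $P$ and $Q$ be the projections of $\mathbb{C}^d$ onto the first $m$ and the first $p$ coordinates. With the time normalization of \cite{DHS}, the unitary Brownian motion solves
\begin{equation*}
\dd Y_t=\mathrm{i}\,\dd H_t\,Y_t-\frac d2Y_t\,\dd t,\qquad Y_0=1,
\end{equation*}
where $H$ is a Hermitian Brownian motion with $\dd\langle H_{ij},H_{kl}\rangle=\delta_{il}\delta_{jk}\dd t$. The law of $Y_t$ is invariant under inversion and under unitary conjugation, and it has a continuous positive density for $t>0$.

Let $X_t$ be the upper left $m\times p$ corner of $Y_t$. The channel multiplies its input by $X_t$ and adds a standard complex Gaussian noise. We assume that the fading is ergodic, that the receiver knows $X_t$, and that the transmitter knows only its law. The Shannon capacity is then (\cite{Tel}):
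\begin{equation*}
C_t:=\max_{\Sigma\ge0,\ \tr\Sigma\le\Pw}I_t(\Sigma),\qquad I_t(\Sigma):=\E\log\det(1+X_t\Sigma X_t^*).
\end{equation*}
We complete the $p\times p$ matrix $\Sigma$ by zeros into a $d\times d$ matrix. The projection $P_t:=Y_tPY_t^*$ is a Brownian motion on the Grassmannian, and invariance under inversion gives
\begin{equation}\label{Info}
I_t(\Sigma)=\E\log\det(1+\Sigma P_t).
\end{equation}
We denote by $J_t^\circ$ the upper left $m\times m$ corner of $P_t$, which is the Hermitian Jacobi process with $p=m$.

Let $N_t$ be the compression of $P_t$ to a fixed subspace. By It\^o's formula,
\begin{equation}\label{SDE}
\dd N=\dd M+(m-dN)\,\dd t,\qquad \dd\langle M_{ij},M_{kl}\rangle=\big[N_{il}(1-N)_{kj}+(1-N)_{il}N_{kj}\big]\dd t,
\end{equation}
where $M$ is a martingale. Outside a closed semialgebraic subset of the Grassmannian of real codimension at least two, the eigenvalues $0$ and $1$ of the compression have constant multiplicities and the other ones are simple. The process avoids that subset at all positive times. Let $\mu_1>\dots>\mu_L$ be the distinct eigenvalues of $N_t$, with multiplicities $\nu_i$ and spectral projections $\Pi_i$, and set
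\begin{equation*}
c(x,y):=\frac{x+y-2xy}{(x-y)^2},\qquad c_{ij}:=c(\mu_i,\mu_j).
\end{equation*}
Second order perturbation theory applied to \eqref{SDE} gives the classical equation for the eigenvalues lying in $(0,1)$ (see \cite{Dou}, \cite{BPS}), together with an equation for all the spectral projections:
\begin{align}
\dd\mu_i&=\sqrt{2\mu_i(1-\mu_i)}\,\dd B_i+\Big[m-d\mu_i+\sum_{j\ne i}\nu_j(\mu_i-\mu_j)c_{ij}\Big]\dd t,\label{Eig}\\
\dd\Pi_i&=\sum_{j\ne i}\frac{\Pi_j\,\dd M\,\Pi_i+\Pi_i\,\dd M\,\Pi_j}{\mu_i-\mu_j}+\sum_{j\ne i}c_{ij}(\nu_i\Pi_j-\nu_j\Pi_i)\,\dd t.\label{Vec}
\end{align}
The independent Brownian motions $B_i$ come from the diagonal entries of $\dd M$ in an eigenbasis. The martingale part of \eqref{Vec} comes from the off-diagonal entries. By \eqref{SDE} and L\'evy's theorem, it is driven by Brownian motions independent of the $B_i$.

\section{Main results: The optimal input and the capacity formula}
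The first result is exact in every dimension.

\begin{teo}\label{teo1}
Let $1\le m<p\le d$ and $\Pw>0$.
\begin{enumerate}
\item For every $t>0$, the capacity is achieved by a unique covariance. It has the form
\begin{equation*}
a_tP+b_t(Q-P),\qquad ma_t+rb_t=\Pw,\qquad a_t>b_t\ge0.
\end{equation*}
In particular, $C_t$ is strictly larger than \eqref{Iso}.
\item One has $b_t=0$ if and only if $t\le T$, where $T=T(m,d,\Pw)\in(0,\infty)$ is the unique solution of
\begin{equation}\label{Crit}
\E\tr\left[J_T^\circ\Big(1+\frac{\Pw}{m}J_T^\circ\Big)^{-1}\right]=\frac{m^2}{d+\Pw}.
\end{equation}
\item The time $T$ does not depend on $p$. It is strictly decreasing in $\Pw$, and tends to $\infty$ as $\Pw\to0$ and to $0$ as $\Pw\to\infty$.
\end{enumerate}
\end{teo}

The capacity formula requires some notation. For $0<\zeta<1$ and $\ell>0$, set
\begin{equation}\label{Tau}
D:=\sqrt{s^2+4\zeta(m+\ell)(n+\ell)},\qquad \tau(\zeta,\ell):=\frac1D\log\frac{d+2\ell+D}{d+2\ell-D}.
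\end{equation}
Next, define the following functions of a parameter $y$:
\begin{equation}\label{Par}
\begin{gathered}
b:=\left(\frac{p+\Pw}{m-qy}-\frac1y\right)_+,\qquad a:=\frac{\Pw-rb}{m},\qquad k:=qy+r\,\frac{(1+b)y}{1+by},\\
\zeta:=\frac{(1+a)ky}{(m-k)(1-y)},\qquad \ell:=\frac{k(1-\zeta)}{\zeta}.
\end{gathered}
\end{equation}
The function $b$ vanishes up to $y_*:=m/(d+\Pw)$, then increases strictly as long as $qy<m$, and equals $d\Pw/(mp)$ at $y=m/d$. Hence there is a unique $y_\infty\in(y_*,m/d)$ at which $a=b=\Pw/p$.

\begin{teo}\label{teo2}
Let $1\le m<p\le d$, $\Pw>0$ and $t>0$. There is a unique $y\in(0,y_\infty)$ such that $\tau(\zeta,\ell)=t$. For this value of $y$, set
\begin{equation}\label{Formula}
\mathcal{C}_t:=m\log\frac{m(1+a)}{m-k}+r\log(1+by)-n\log(1-y)-\frac d2\log(1-\zeta)+\frac s2\log\frac{n+\ell}{m+\ell}-\frac{t(d^2+D^2)}{4}.
\end{equation}
Then
\begin{equation*}
|C_t-\mathcal{C}_t|\le3\log(m+1)+4,
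\end{equation*}
and the same bound holds with $I_t(aP+b(Q-P))$ in place of $C_t$. Moreover $a>b$, and $b=0$ if and only if $t\le t_*$, where $t_*$ is given by \eqref{tstar}.
\end{teo}

Theorem \ref{teo1} is proved in the next two paragraphs and Theorem \ref{teo2} in the following three. The two proofs are independent.

\subsection{The isotropic input is never optimal}
The function $I_t$ is nondecreasing and concave. It is strictly concave, since $X_tZX_t^*\ne0$ with positive probability for every Hermitian $Z\ne0$. Its maximizer is therefore unique and has trace $\Pw$. As $I_t$ is invariant under conjugation by $U(m)\times U(r)$, the maximizer has the form $a_tP+b_t(Q-P)$.

Let $N_t$ be the compression of $P_t$ to the range of $Q$, and let $\rho:=\Pw/p$. By \eqref{Info}, the derivative of $I_t$ at $\rho Q$ in the traceless direction $P-(m/p)Q$ is the expectation below, with $f(x)=x/(1+\rho x)$. Thus $a_t>b_t$ follows from concavity and from the next lemma.

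\begin{lem}
For every $t>0$ and every continuous strictly increasing function $f$ on $[0,1]$,
\begin{equation*}
\E\tr\left[\Big(P-\frac mpQ\Big)f(N_t)\right]>0.
\end{equation*}
\end{lem}
\begin{proof}
Here $\mu_L=0$ and $\nu_L=r$. Let $v_i(u)$ be the conditional expectation of $\tr(P\Pi_i(u))/\nu_i\in[0,1]$ given the whole path of the eigenvalues. On any interval $[\varepsilon,t]$ with $\varepsilon>0$, this path is a strong solution of \eqref{Eig}, the $c_{ij}$ are bounded along it, and the noise in \eqref{Vec} is independent of it. Consequently,
\begin{equation}\label{Flow}
\dot v_i=\sum_{j\ne i}\nu_jc_{ij}(v_j-v_i)\quad\textrm{on }(0,t],\qquad \sum_i\nu_iv_i=m.
\end{equation}
Since $N_0=P$, we also have $v(\varepsilon)\to(1,\dots,1,0)$ as $\varepsilon\to0$.

The identity
\begin{equation*}
\partial_xc(x,y)=-\frac{(x+y-2xy)+2y(1-y)}{(x-y)^3}
\end{equation*}
shows that $c(x,y)$ decreases as $x$ moves away from $y$. Hence, if $v_1\ge\dots\ge v_L$ and $v_i=v_{i+1}$, then
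\begin{equation*}
\dot v_i-\dot v_{i+1}=\sum_{j\ne i,i+1}\nu_j(c_{ij}-c_{i+1,j})(v_j-v_i)\ge0.
\end{equation*}
The linear flow \eqref{Flow} therefore preserves the cone of nonincreasing vectors. It is also a contraction for the supremum norm. Letting $\varepsilon\to0$, we conclude that $v(u)$ lies in this cone for all $u\in(0,t]$.

Now $c_{Lj}=1/\mu_j$, so that $\dot v_L\le(m-pv_L)/\mu_{L-1}$. The eigenvalue $\mu_{L-1}$ is positive and tends to $1$ at time $0$, so it is bounded away from zero on $(0,t]$. Gr\"onwall's lemma gives $v_L(t)<m/p$, and $v(t)$ is not a constant vector. The conditional expectation of the trace is then
\begin{equation*}
\sum_i\nu_i\Big(v_i-\frac mp\Big)f(\mu_i)=\frac1p\sum_{i<j}\nu_i\nu_j(v_i-v_j)\big(f(\mu_i)-f(\mu_j)\big)>0.\qedhere
\end{equation*}
\end{proof}

\subsection{The critical time}
The uniqueness of the transition rests on a monotonicity property.

\begin{lem}\label{Mono}
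If $f$ is continuous and nondecreasing on $[0,1]$, then $t\mapsto\E\tr f(J_t^\circ)$ is nonincreasing.
\end{lem}
\begin{proof}
The two diagonal blocks of a unitary matrix have the same singular values, apart from those equal to one. We may thus assume $m\le n$. The eigenvalues of $J^\circ$ then solve \eqref{Eig} in the chamber $1>\mu_1>\dots>\mu_m>0$, with all $\nu_j=1$. For $j\ne i$, the derivative of the drift of $\mu_i$ with respect to $\mu_j$ is $2\mu_i(1-\mu_i)/(\mu_i-\mu_j)^2>0$.

In the variables $\arcsin\sqrt{\mu_i}$, the noise is additive and the chamber is convex. The difference of two solutions driven by the same noise therefore solves a linear differential equation with nonnegative off-diagonal coefficients, so the coordinatewise order is preserved. It follows that $G_t(\mu):=\E_\mu\sum_if(\mu_i(t))$ is nondecreasing for this order. By the matrix construction, $G_t$ is continuous on the closed chamber, whose largest element is the starting point $1^m:=(1,\dots,1)$. The Markov property yields $G_{t+u}(1^m)=\E\,G_t(\mu(u))\le G_t(1^m)$.
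\end{proof}

\begin{proof}[End of the proof of Theorem \ref{teo1}]
Consider $I_t(aP+b(Q-P))$ at $a=\Pw/m$, $b=0$. The joint law of $J_t^\circ$ and of the last $n$ columns of $PY_t$ is invariant under permutations of these columns. Since the rows of $Y_t$ are orthonormal, we get
\begin{equation*}
\partial_aI_t=\E\tr\big[J_t^\circ(1+aJ_t^\circ)^{-1}\big],\qquad \partial_bI_t=\frac rn\,\E\tr\big[(1-J_t^\circ)(1+aJ_t^\circ)^{-1}\big].
\end{equation*}
By concavity, $b_t=0$ if and only if $\partial_aI_t/m\ge\partial_bI_t/r$, that is,
\begin{equation*}
\varphi(t):=\E\tr f(J_t^\circ)\ge0,\qquad f(x):=\frac{dx-m}{1+ax}=\frac{(d+\Pw)x}{1+ax}-m.
\end{equation*}
The function $f$ is increasing and strictly concave. We have $\varphi(0)>0$, while Jensen's inequality and $\E\tr J_\infty^\circ=m^2/d$ give $\varphi(\infty)<mf(m/d)=0$. Moreover $\varphi$ is nonincreasing by Lemma \ref{Mono}, and analytic on $(0,\infty)$ because the heat semigroup is. Hence it has exactly one zero, which proves (2).

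For (3), note that $(1+am/d)f(x)$ has derivative $-(dx-m)^2/(d(1+ax)^2)$ with respect to $a$. So $(1+am/d)\varphi(t)$ is strictly decreasing in $a$, and $T$ is strictly decreasing in $\Pw$. Fix $t>0$. As $a\to0$, this quantity tends to $\E\tr(dJ_t^\circ-m)=mne^{-dt}>0$. As $a\to\infty$, it tends to $-\infty$ because $\E\tr(J_t^\circ)^{-1}=\infty$. Indeed, this expectation is infinite under the Haar measure, the Jacobi weight of a square corner having exponent zero at the origin, and the density of $Y_t$ is bounded below. The two limits of $T$ follow.
\end{proof}

\begin{rem}
If $2m\le d$ and $\Pw<m$, the left-hand side of \eqref{Crit} equals $\sum_{j\ge1}(-\Pw/m)^{j-1}M_j(T)$, where the $M_j$ are the moments computed in \cite{DHS}, taken at $p=m$.
\end{rem}

\subsection{Minors and the Bernoulli--Laplace urn}
In what follows, $S$ and $S'$ are subsets of $\{1,\dots,d\}$ with $m$ elements. Let $\Delta_S(t)$ be the principal minor of $P_t$ indexed by $S$, and let $k(S):=|S\setminus\{1,\dots,m\}|$. If $V$ consists of the first $m$ columns of $Y_t$ and $W$ is diagonal, the Cauchy--Binet formula reads
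\begin{equation}\label{CB}
\det(V^*WV)=\sum_S\Delta_S(t)\prod_{i\in S}W_{ii}.
\end{equation}
For real $k\ge0$, define
\begin{equation}\label{Rate}
R_t(k):=\sup_\theta\left\{2k\log\tanh\theta(t)+d\log\cosh\theta(t)-\int_0^t\Big(\dot\theta^2+\frac{s^2}{4}\tanh^2\theta+mn\Big)\dd u\right\},
\end{equation}
where $\theta$ runs over Lipschitz paths with $\theta(0)=0$ and $\theta>0$ on $(0,t]$. The integral is at least $\theta(t)^2/t$, so $R_t$ is finite. As a supremum of decreasing affine functions, it is convex, nonincreasing and continuous on $[0,\infty)$. The following estimate is the heart of the proof.

\begin{pro}\label{Minor}
For every $t>0$ and every $S$,
\begin{equation*}
R_t(k(S))\le\E\log\Delta_S(t)\le\log\E\Delta_S(t)\le R_t(k(S))+\log(m+1)+4.
\end{equation*}
\end{pro}

Before proving it, we record some identities. Let $N_t$ be the compression of $P_t$ to the coordinates in $S$, and for $x>0$ set
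\begin{equation*}
\Lambda(t,x):=\log\det(x+N_t),\qquad F(t,x):=\E\det(x+N_t),\qquad \psi:=\log F.
\end{equation*}
With $G:=(x+N)^{-1}$ and $g:=\tr G=\partial_x\Lambda$, equation \eqref{SDE} shows that the drift of $\Lambda$ is
\begin{equation}\label{Ham}
\tr[G(m-dN)]-\tr[GN]\tr[G(1-N)]=x(1+x)g^2+sxg-mn=:\mathcal{H}(x,g).
\end{equation}
Half the rate of its quadratic variation is
\begin{equation}\label{QV}
\tr[G^2N(1-N)]=x(1+x)\partial_x^2\Lambda+(1+2x)\partial_x\Lambda-m.
\end{equation}
Adding these terms, we recover the known heat equation for the averaged characteristic polynomial (see \cite{DGH}, where it is attributed to Voit):
\begin{equation}\label{Heat}
\partial_tF=x(1+x)\partial_x^2F+(1+(s+2)x)\partial_xF-m(n+1)F.
\end{equation}

Let $(S_t)$ be the Bernoulli--Laplace urn started from $\{1,\dots,m\}$: each element of the set is exchanged with each element of its complement at rate one. This is the symmetric exclusion process on the complete graph.

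\begin{lem}\label{Roots}
One has $\E\Delta_S(t)=\mathbb{P}(S_t=S)$. Moreover, for $t\ge0$ and $x>0$,
\begin{equation*}
\frac{m}{1+x}\le\partial_x\psi\le\frac mx,\qquad \partial_t\psi\le\mathcal{H}(x,\partial_x\psi)+\partial_x\psi.
\end{equation*}
If $m\le n$, then $t\mapsto t^{-m}F(t,0)$ is nonincreasing.
\end{lem}
\begin{proof}
By \eqref{CB},
\begin{equation}\label{Gen}
F(t,x)=\sum_{S'}\E\Delta_{S'}(t)\,(1+x)^{|S'\cap S|}x^{|S'\setminus S|}.
\end{equation}
Thus \eqref{Heat} at $x=0$ becomes $\partial_t\E\Delta_S=\sum_{|S'\setminus S|=1}\E\Delta_{S'}-mn\,\E\Delta_S$, which is the forward equation of the urn.

We now use a theorem of Borcea, Br\"and\'en and Liggett (\cite{BBL}, Section 5): for a symmetric exclusion process on a finite set with deterministic initial state, $\E\prod_{i\in S_t}z_i$ does not vanish when all the $z_i$ have positive imaginary part. By specialization, the generating polynomial of $|S_t\setminus S|$ has only real zeros. This variable is therefore distributed as a sum of $m$ independent Bernoulli variables, and \eqref{Gen} gives $F(t,x)=\prod_{i=1}^m(x+\xi_i)$ with $\xi_i=\xi_i(t)\in[0,1]$. The bounds on $\partial_x\psi$ follow. By \eqref{Heat} and the algebraic identity \eqref{QV},
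\begin{equation*}
\partial_t\psi-\mathcal{H}(x,\partial_x\psi)=\sum_i\frac{\xi_i(1-\xi_i)}{(x+\xi_i)^2}\le\partial_x\psi.
\end{equation*}

Finally, write $F=\sum_{j=0}^mF_j(t)x^j$. Then $\dot F_j=(j+1)^2F_{j+1}-\kappa_jF_j$, where $\kappa_j:=m(m+s+1)-j(j+s+1)$ is nonnegative if $s\ge0$. Solving this triangular system gives
\begin{equation*}
F(t,0)=\sum_{j=0}^mF_j(0)\,(j!)^2\,t^j\int_{\substack{u_0,\dots,u_j\ge0\\ u_0+\dots+u_j=1}}e^{-t(\kappa_0u_0+\dots+\kappa_ju_j)}\,\dd u_1\cdots\dd u_j.
\end{equation*}
Since $F_j(0)\ge0$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Minor}]
Complementary minors of a unitary matrix have the same modulus, and \eqref{Rate} is symmetric in $(m,n)$. Replacing $P$ by $1-P$ and $S$ by its complement if necessary, we may assume $m\le n$. Write $k=k(S)$, so that $\Lambda(0,x)=\psi(0,x)=k\log x+(m-k)\log(1+x)$. The Legendre transform of $\mathcal{H}$ is
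\begin{equation*}
\mathcal{L}(x,v):=\max_g\,[vg-\mathcal{H}(x,g)]=\frac{(v-sx)^2}{4x(1+x)}+mn,
\end{equation*}
and the maximum is attained when $v=2x(1+x)g+sx$. If $x=\sinh^2\theta$, then $\mathcal{L}(x,\dot x)=(\dot\theta-\frac s2\tanh\theta)^2+mn$. Integrating the cross term, we find
\begin{equation}\label{Rate2}
R_t(k)=\sup_\theta\left\{\psi(0,x(t))-\int_0^t\mathcal{L}(x,\dot x)\,\dd u\right\}.
\end{equation}

\emph{The first inequality.} Along any positive Lipschitz path $x$, \eqref{Ham} gives
\begin{equation*}
\frac{\dd}{\dd u}\E\Lambda(t-u,x(u))=\E[\dot xg-\mathcal{H}(x,g)]\le\mathcal{L}(x,\dot x).
\end{equation*}
Hence $\E\Lambda(t,x(0))\ge\psi(0,x(t))-\int_0^t\mathcal{L}$. Apply this to $x=\sinh^2(\theta+\delta)$ and let $\delta\downarrow0$. The left-hand side decreases to $\E\log\Delta_S(t)$, and we conclude by \eqref{Rate2}. The second inequality is Jensen's.

\emph{The third inequality.} We construct a nearly optimal path. Set
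\begin{equation*}
\varepsilon:=\frac{\min(t,1/n)}{m+1}.
\end{equation*}
On $[0,\varepsilon]$, take $\theta(u)=u/\sqrt\varepsilon$. Then $x(\varepsilon)\ge\varepsilon$. Since $s\varepsilon\le1$, we have $0\le\frac s2\tanh\theta\le\dot\theta$, whence
\begin{equation*}
\int_0^\varepsilon\mathcal{L}(x,\dot x)\,\dd u\le1+mn\varepsilon\le2.
\end{equation*}
On $[\varepsilon,t]$, let $x$ solve
\begin{equation*}
\dot x=2x(1+x)\gamma+sx,\qquad \gamma(u):=\partial_x\psi(t-u,x(u)).
\end{equation*}
By Lemma \ref{Roots}, $dx\le\dot x\le dx+2m$, so the solution exists on the whole interval. The same lemma gives
\begin{equation*}
\frac{\dd}{\dd u}\psi(t-u,x(u))\ge\dot x\gamma-\mathcal{H}(x,\gamma)-\gamma=\mathcal{L}(x,\dot x)-\gamma.
\end{equation*}
Integrating and using \eqref{Rate2}, we obtain
\begin{equation}\label{Step}
\psi(t-\varepsilon,x(\varepsilon))\le R_t(k)+2+\int_\varepsilon^t\gamma\,\dd u.
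\end{equation}

Split the last integral according to the position of the increasing function $x$ relative to $x_1:=m(m+1)\varepsilon=m\min(t,1/n)$. While $x\le x_1$, we use $\gamma\le\dot x/(2x)$, and the contribution is at most $\frac12\log(x_1/\varepsilon)\le\log(m+1)$. While $x\ge x_1$, we use $\gamma\le m/x$ and $\dot x\ge dx$, and the contribution is at most $(m/x_1)\min(t,1/d)\le1$.

Lastly, $t/(t-\varepsilon)\le1+1/m$, so Lemma \ref{Roots} yields
\begin{equation*}
\E\Delta_S(t)=F(t,0)\le eF(t-\varepsilon,0)\le eF(t-\varepsilon,x(\varepsilon)).
\end{equation*}
Combined with \eqref{Step}, this is the third inequality.
\end{proof}

\begin{cor}\label{Urn}
Let $t>0$, let $\Sigma\ge0$ be a diagonal $d\times d$ matrix, and set $Z:=\sum_Se^{R_t(k(S))}\prod_{i\in S}(1+\Sigma_{ii})$. Then
\begin{equation*}
\log Z\le\E\log\det(1+\Sigma P_t)\le\log\E\prod_{i\in S_t}(1+\Sigma_{ii})\le\log Z+\log(m+1)+4.
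\end{equation*}
\end{cor}
\begin{proof}
By \eqref{CB} with $W=1+\Sigma$, the variable $\log\det(1+\Sigma P_t)$ is a convex increasing function of the vector $(\log\Delta_S(t))_S$. Jensen's inequality and Proposition \ref{Minor} give the first bound. The other two follow from the concavity of the logarithm, Lemma \ref{Roots} and Proposition \ref{Minor}.
\end{proof}

\subsection{Reduction to a finite-dimensional problem}
We first compute $R_t$. The substitution $z=v/\sqrt{s^2v^2+4(m+\ell)(n+\ell)}$, together with $s^2+4(m+\ell)(n+\ell)=(d+2\ell)^2$, shows that
\begin{equation}\label{TauInt}
\tau(\zeta,\ell)=\int_0^1\frac{2\,\dd v}{(1-\zeta v^2)\sqrt{s^2v^2+4(m+\ell)(n+\ell)}}.
\end{equation}
Thus $\partial_\zeta\tau>0$ and $\partial_\ell\tau<0$. For $k>0$, the equation $\tau(\zeta,k(1-\zeta)/\zeta)=t$ therefore has a unique solution $\zeta=\zeta_t(k)\in(0,1)$, which is smooth in $k$. Since $\tau\le1/((1-\zeta)\ell)$, we also have
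\begin{equation}\label{Low}
\zeta_t(k)\ge\min(1/2,\,tk/4).
\end{equation}

\begin{lem}\label{Explicit}
Let $k>0$, $\zeta=\zeta_t(k)$ and $\ell=k(1-\zeta)/\zeta$. Then $R_t'(k)=\log\zeta$ and
\begin{equation*}
R_t(k)=k\log\zeta-\frac d2\log(1-\zeta)+\frac s2\log\frac{n+\ell}{m+\ell}-\frac{t(d^2+D^2)}{4}.
\end{equation*}
\end{lem}
\begin{proof}
Fix the endpoint $\theta(t)=\vartheta>0$. There is a unique $\mathcal{E}>0$ such that $\omega(\phi):=\sqrt{4\mathcal{E}+s^2\tanh^2\phi}$ satisfies $\int_0^\vartheta2\,\dd\phi/\omega(\phi)=t$. We have $\dot\theta^2+\omega(\theta)^2/4\ge\omega(\theta)\dot\theta$, with equality along the solution of $\dot\theta=\omega(\theta)/2$, which reaches $\vartheta$ at time $t$. Hence
\begin{equation*}
\min\int_0^t\Big(\dot\theta^2+\frac{s^2}{4}\tanh^2\theta\Big)\dd u=\int_0^\vartheta\omega(\phi)\,\dd\phi-\mathcal{E}t,
\end{equation*}
and the derivative of this quantity with respect to $\vartheta$ is $\omega(\vartheta)$.

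The resulting function of $\vartheta$ in \eqref{Rate} tends to $-\infty$ at $0$ and at $\infty$. Put $\zeta=\tanh^2\vartheta$ and $\ell=k(1-\zeta)/\zeta$. The critical points are given by $\sqrt\zeta\,(d+2\ell)=\omega(\vartheta)$, that is, $\mathcal{E}=\zeta(m+\ell)(n+\ell)$. With $\tanh\phi=v\sqrt\zeta$, the equation defining $\mathcal{E}$ becomes $\tau(\zeta,\ell)=t$. So the maximizer is unique and corresponds to $\zeta=\zeta_t(k)$. It follows that $R_t'(k)=\log\zeta$.

For the value, note that $D^2=4\mathcal{E}+s^2$ and $\omega^2=D^2-s^2/\cosh^2\phi$. Therefore
\begin{equation*}
\int_0^\vartheta\omega\,\dd\phi=\frac{D^2t}{2}-\int_0^{\sqrt\zeta}\frac{s^2\,\dd v}{\sqrt{4\mathcal{E}+s^2v^2}}=\frac{D^2t}{2}-\frac s2\log\frac{n+\ell}{m+\ell}.
\end{equation*}
It remains to observe that $D^2/2-\mathcal{E}+mn=(D^2+d^2)/4$.
\end{proof}

Next we replace the sum $Z$ by a maximum. Set $h_K(x):=K\log K-x\log x-(K-x)\log(K-x)$, with $0\log0=0$. On the polygon
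\begin{equation*}
\Omega:=\{(i,j)\in\mathbb{R}^2:\ 0\le i\le r,\ 0\le j\le q,\ i+j\le m\},
\end{equation*}
and with $k=i+j$, define
\begin{equation*}
\Phi(a,b,i,j):=(m-k)\log(1+a)+i\log(1+b)+h_m(k)+h_r(i)+h_q(j)+R_t(k).
\end{equation*}

\begin{pro}\label{Reduction}
For all $a,b\ge0$ and $t>0$,
\begin{equation*}
\Big|I_t(aP+b(Q-P))-\max_{(i,j)\in\Omega}\Phi(a,b,i,j)\Big|\le3\log(m+1)+4.
\end{equation*}
\end{pro}
\begin{proof}
For this covariance, the sum in Corollary \ref{Urn} is
\begin{equation*}
Z=\sum_{(i,j)\in\Omega\cap\mathbb{Z}^2}\binom mk\binom ri\binom qj(1+a)^{m-k}(1+b)^ie^{R_t(k)}.
\end{equation*}
The classical entropy bounds (\cite{MS}, Chapter 10, Lemma 7) imply
\begin{equation*}
h_K(x)-\tfrac12\log(8m)\le\log\binom Kx\le h_K(x)\qquad\textrm{for integers }0\le x\le\min(K,m).
\end{equation*}
There are at most $(m+1)^2$ terms, so $\log Z\le\max\Phi+2\log(m+1)$. This gives the upper bound on $I_t$.

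For the lower bound, the rounding must be uniform in $a,b,t$. The lines on which $i$, $j$ or $i+j$ is an integer triangulate $\Omega$. Any $(i,j)\in\Omega$ is thus the mean of a random lattice point $(i',j')\in\Omega$ for which $i'$, $j'$ and $k'=i'+j'$ are the floors or the ceilings of $i$, $j$ and $k$. The linear terms of $\Phi$ are preserved in mean, and $\E R_t(k')\ge R_t(k)$ by convexity. The chord of $x\log x$ between two consecutive nonnegative integers exceeds this function by at most $1/e$, so each of the three entropies loses at most $2/e$ in mean. Keeping only the largest term of $Z$, we get
\begin{equation*}
\log Z\ge\max\Phi-\tfrac32\log(8m)-\tfrac6e\ge\max\Phi-3\log(m+1)-4,
\end{equation*}
where the last step uses $4m\le(m+1)^2$.
\end{proof}

\subsection{Water-filling: end of the proof}
By Proposition \ref{Reduction}, Theorem \ref{teo2} is a consequence of the following lemma.

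\begin{lem}\label{Water}
With the functions \eqref{Par}, the map $y\mapsto\tau(\zeta,\ell)$ is an increasing bijection from $(0,y_\infty)$ onto $(0,\infty)$ which sends $y_*$ to $t_*$. On the set
\begin{equation*}
\{(a,b):\ a,b\ge0,\ ma+rb=\Pw\}\times\Omega,
\end{equation*}
the function $\Phi$ has a unique maximizer. There $a$, $b$ and $k$ are given by \eqref{Par} with $\tau(\zeta,\ell)=t$, and $\Phi=\mathcal{C}_t$.
\end{lem}
\begin{proof}
\emph{Step 1: the parametrization.} If $ma+rb=\Pw$ and $k=qy+r(1+b)y/(1+by)$, then
\begin{equation}\label{Gain}
m-k-\frac{m(1+a)y}{1+by}=m-qy-\frac{(p+\Pw)y}{1+by}.
\end{equation}
For $y\ge y_*$, the definition of $b$ makes both sides vanish. Substituting $m-k=m(1+a)y/(1+by)$ into \eqref{Par} gives
\begin{equation}\label{Lit}
\zeta=1-\frac{(a-b)y}{1-y},\qquad \ell=\frac{m(a-b)(m-qy)}{p+\Pw}.
\end{equation}
For $y\le y_*$, we have $a=\Pw/m$, $b=0$, $k=ny<m$ and
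\begin{equation*}
\ell=\frac{(m-ny)(1-y)}{(1+a)y}-ny.
\end{equation*}
So $\ell$ decreases continuously and strictly from $\infty$ to $0$ on $(0,y_\infty)$. Since $k$ increases, $\zeta=k/(k+\ell)$ increases from $0$ to $1$. By \eqref{TauInt}, $\tau(\zeta,\ell)$ increases strictly from $0$ to $\infty$. At $y=y_*$, one finds $\ell=mw$ and $\zeta=n(1-w)/(n+mw)$, whence $D=D_*$ and $\tau=t_*$.

\emph{Step 2: stationarity in $(i,j)$.} A maximizer $(a,b,i,j)$ exists by continuity. Along the ray $(i,j)=(rk/n,qk/n)$, as $k\to0$,
\begin{equation*}
\partial_k\Phi=\log\frac{\zeta_t(k)}{k^2}+O(1)\longrightarrow+\infty
\end{equation*}
by Lemma \ref{Explicit} and \eqref{Low}. Hence $k>0$ at a maximizer. There $R_t$ is smooth, whereas the entropies have infinite inward slope at the boundary. So $(i,j)$ lies in the relative interior of $\Omega$. Put $\zeta=\zeta_t(k)$ and define $y\in(0,1)$ by
\begin{equation}\label{Defy}
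\frac{y}{1-y}=\frac{(m-k)\zeta}{(1+a)k}.
\end{equation}
The stationarity equations are then
\begin{equation}\label{Stat}
i=r\,\frac{(1+b)y}{1+by},\qquad j=qy,
\end{equation}
the second one being trivially true if $q=0$. In particular $qy<m$.

\emph{Step 3: stationarity in $(a,b)$.} The gains per unit of power are
\begin{equation*}
\frac{\partial_a\Phi}{m}=\frac{m-k}{m(1+a)},\qquad \frac{\partial_b\Phi}{r}=\frac{y}{1+by}.
\end{equation*}
If $a=0$, then \eqref{Defy} and $\zeta<1$ give $(m-k)/m>y$. The first gain would exceed the second, which contradicts optimality. Hence $a>0$, and the first gain is at least the second, with equality if $b>0$. By \eqref{Gain}, this says exactly that $b$ is given by \eqref{Par}. Then $a$, $k$ and $\zeta$ are given by \eqref{Par} as well. If $b=0$, then $y\le y_*$. If $b>0$, then \eqref{Lit} and $\zeta<1$ give $a>b$. In both cases $y<y_\infty$. Finally, $\zeta=\zeta_t(k)$ means that $\tau(\zeta,\ell)=t$. By Step 1, this determines $y$, hence the maximizer.

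\emph{Step 4: the value.} By \eqref{Stat} and \eqref{Defy},
\begin{align*}
i\log(1+b)+h_r(i)+h_q(j)&=r\log(1+by)-n\log(1-y)-k\log\frac{y}{1-y},\\
(m-k)\log(1+a)+h_m(k)&=m\log\frac{m(1+a)}{m-k}+k\log\frac{y}{1-y}-k\log\zeta.
\end{align*}
Adding the expression of $R_t(k)$ from Lemma \ref{Explicit} gives \eqref{Formula}.
\end{proof}

\section{Further consequences and perspectives}

\subsection{The large-size limit}
Theorem \ref{teo1} provides an exact but implicit critical time $T$, and Theorem \ref{teo2} an explicit time $t_*$. They agree asymptotically.

\begin{cor}
Fix $1\le m<p\le d$, $\Pw>0$ and $t>0$, and let $a,b,\mathcal{C}_t$ be as in Theorem \ref{teo2}. Mark with a superscript $(N)$ the quantities attached to the parameters $(Nm,Np,Nd,N\Pw)$ and to the time $t/N$. As $N\to\infty$,
\begin{equation*}
C^{(N)}=N\mathcal{C}_t+O(\log N),\qquad (a^{(N)},b^{(N)})\to(a,b),\qquad NT^{(N)}\to t_*.
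\end{equation*}
Moreover, the rate lost by the isotropic input, divided by $N$, has a strictly positive limit.
\end{cor}
\begin{proof}
The function $\Phi$ is multiplied by $N$ under this scaling if $(i,j)$ is scaled as well. By Proposition \ref{Reduction}, $I^{(N)}/N$ is uniformly within $O(\log N/N)$ of the continuous function $\max_\Omega\Phi$ of the two powers. By Lemma \ref{Water}, this function has a unique maximizer under the power constraint, at which $a>b$. This proves every assertion except the one on $T^{(N)}$.

If $t>t_*$, then $b>0$, so $NT^{(N)}<t$ for large $N$. Let now $t<t_*$, so that $a=\Pw/m$, $b=0$ and $y<y_*$. The functions $v\mapsto I^{(N)}((e^v-1)P)/N$ are convex on $(0,\infty)$ by \eqref{CB}, and they converge to $\max_\Omega\Phi(e^v-1,0,\cdot,\cdot)$. At $e^v=1+a$ the maximizer in $\Omega$ is unique, so the limit is differentiable there, with derivative $m-k=m-ny$. The derivatives therefore converge, that is,
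\begin{equation*}
\frac1N\,\E\tr\big[J^{\circ(N)}(1+aJ^{\circ(N)})^{-1}\big]\longrightarrow\frac{m-ny}{1+a}>\frac{m-ny_*}{1+a}=\frac{m^2}{d+\Pw}.
\end{equation*}
By \eqref{Crit} and Lemma \ref{Mono}, $NT^{(N)}>t$ for large $N$.
\end{proof}

The limits of large size and of large power do not commute. At fixed size, $T\to0$ as $\Pw\to\infty$ by Theorem \ref{teo1}, whereas
\begin{equation*}
\lim_{\Pw\to\infty}t_*=\frac{1}{d-2m}\log\frac{d}{2m}>0,
\end{equation*}
to be read as $1/d$ when $d=2m$.

\subsection{The size of the error term}
The order $\log m$ cannot be improved in Proposition \ref{Minor}. Indeed, take $d=2m$ and let $t\to\infty$. Under the Haar measure, $\Delta_S$ is distributed as a product of independent Beta variables with parameters $(i,m)$, $1\le i\le m$. Hence
\begin{equation*}
\log\E\Delta_S=-\log\binom{2m}{m},\qquad \E\log\Delta_S=-\sum_{i=1}^m\sum_{j=0}^{m-1}\frac{1}{i+j}=-2m\log2+O(1),
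\end{equation*}
and the difference is $\frac12\log m+O(1)$. This example does not show that the logarithm is needed in Theorem \ref{teo2}, where the errors of Corollary \ref{Urn} and of the entropy bounds may cancel. We do not know whether $|C_t-\mathcal{C}_t|$ is bounded by an absolute constant.

\end{document}
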